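# Squaring the Width or Doubling the Depth: The Exact Cost of Ternary Weights in Uniform Approximation by ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks (NNs) with weights in $\{-1,0,+1\}$ are cheap to store and evaluate, but it is not known how much accuracy they give up. Comparing lower bounds on the number of linear regions, Nakahara, Kobayashi and Matsushima found that squaring the width or doubling the depth roughly compensates for ternary weights. They left approximation accuracy and quantized activations open. We prove that, for uniform approximation, their rule is both necessary and sufficient. For every non-affine $C^\infty$ function on a cube and every $H\ge2$, the best error of a ternary ReLU NN with $H$ hidden layers of width $n$ and one real output scale is $n^{-H+o(1)}$, against $n^{-2H+o(1)}$ for real weights. No fixed-point format with $o(\log n)$ bits improves the ternary exponent. Under worst-case rounding of activations to $a$ bits, the best error is $\min\{n^H,2^a\}^{-1+o(1)}$. On the $s$-Hölder ball in dimension $d$, for all depths $L$ above an absolute constant, the optimal error has order $(n^2L)^{-s/d}+n^{-(L-1)+o(1)}$.

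## 1 Introduction

Memory and arithmetic costs limit where large NNs can be used. One remedy is to allow only a few weight values. BitNet b1.58 (Ma et al., 2024), for example, combines ternary weights with low-precision activations and performs well in practice. It is therefore natural to ask how much larger a ternary NN must be to do the work of a real-valued one.

Nakahara et al. (2025) studied this question by counting linear regions. They showed that ternary NNs recover the lower bound of Montúfar et al. (2014) if, apart from constant factors in the width, one squares the width or doubles the depth. As they point out, this compares two lower bounds, and it covers neither approximation accuracy nor quantized activations. It does not tell us whether the extra size is needed, or whether it suffices to approximate a given function.

We settle both questions for the uniform approximation of smooth functions. Our results are as follows.

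1. For each non-affine smooth function and each fixed depth of at least three, ternary weights exactly halve the exponent of the approximation error (Theorem 1).
2. Ternary NNs attain this exponent even when all activations are rounded, and they need asymptotically no more activation bits than the target accuracy itself (Theorem 2).
3. On Hölder balls, ternary NNs attain the rate allowed by their number of weights, with no logarithmic loss, until they meet the barrier of Theorem 1 (Theorem 3).

The lower bound in Theorem 1 is arithmetic. An integer-weight NN maps points with denominator $q$ to values with denominator $q$, and a curved function cannot respect this for many $q$ at once. For the upper bound, we expand a smooth function into compositions of sawtooth functions with some teeth removed. This expansion needs no multiplication subnetworks, so no layer is lost.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the results and proves the first two. Section 5 discusses limitations, and the Appendix proves Theorem 3.

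## 2 Preliminaries

We write $\sigma(t)=\max\{0,t\}$, and $\|\cdot\|$ denotes the supremum norm on the unit cube.

**Definition 1 (Neural networks).** A ReLU regression NN of depth $L$ and width $n$ is a function
$$F=F^{(L)}\circ\sigma\circ F^{(L-1)}\circ\cdots\circ\sigma\circ F^{(1)}:[0,1]^d\to\mathbb R,$$
where the $F^{(l)}$ are affine and each hidden layer has at most $n$ nodes. Throughout, $H=L-1$ is the number of hidden layers. Biases count as weights. Let $\mathcal N_M(n,L)$ be the set of such NNs with integer weights in $[-M,M]$, and let $\mathcal N_{\mathbb R}(n,L)$ be the set with real weights. The NNs in $\mathcal N_1(n,L)$ are called *ternary*.

This is the model of Nakahara et al. (2025). Induction over the layers shows that every $F\in\mathcal N_M(n,L)$ satisfies
$$qF(u/q)\in\mathbb Z\quad(q\in\mathbb N,\ u\in\{0,\dots,q\}^d),\qquad \|F\|\le(d+1)M^L(n+1)^H.\tag{1}$$
In particular, $F(0)$ is an integer, so even the constant $1/2$ cannot be approximated without rescaling. We therefore allow one real scale at the output.

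**Definition 2 (Approximation error).** For $M\in\mathbb N$ or $M=\mathbb R$, let
$$E_M(f;n,L)=\inf\{\|f-\lambda F\|:\lambda\in\mathbb R,\ F\in\mathcal N_M(n,L)\}.$$

**Example 1 (The square).** The function $F(x)=\sigma(mx)+2\sum_{k=1}^{m-1}\sigma(mx-k)$ interpolates $m^2x^2$ at the points $k/m$. If the first hidden layer holds $m$ copies each of $x$ and $1$, a second ternary layer produces all $2m-1$ summands. Hence $E_1(x^2;2m,3)\le1/(4m^2)$.

**Definition 3 (Hölder ball).** For $s>0$, put $k=\lceil s\rceil-1$. The set $\mathcal H^s$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $1$.

## 3 Previous Studies

Montúfar et al. (2014) construct real-weight NNs with $\lfloor n/d\rfloor^{dH}$ linear regions. For even $H$, Nakahara et al. (2025) obtain $\lfloor n/(2d+2)\rfloor^{dH/2}$ regions with ternary weights and alternating identity and ReLU layers. The identity layers hold copies of values, and sums of copies simulate integer weights.

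Counting regions also gives a limit on accuracy.

**Proposition 1 (A lower bound for real weights; see Telgarsky, 2016, and Yarotsky, 2017).** If $f\in C^2([0,1]^d)$ is not affine, then $E_{\mathbb R}(f;n,L)\ge c_f(n+1)^{-2H}$ for some $c_f>0$.

Indeed, along some segment the second derivative of $f$ is bounded away from zero, and the NN has at most $(n+1)^H$ affine pieces on that segment.

Ding et al. (2019), Güntürk and Li (2021), and Beknazaryan (2022) prove approximation theorems for quantized NNs, with depths that grow as the error decreases. The closest work is that of Ou et al. (2024). For Lipschitz functions on $[0,1]$, they identify a range of precisions in which the error is inversely proportional to the number of stored bits. They also trade depth for precision, and they derive a worst-case lower bound from the limited numerical precision of quantized NNs.

For real weights, Nagler (2026), improving on Lu et al. (2021) and others, attains the optimal error $(n^2L^2\log n)^{-s/d}$ on $\mathcal H^s$ with bounded weights. His depth is $L$ times a constant depending on $s$ and $d$. These works suggest the ternary rate $(n^2L)^{-s/d}$ when the depth is large enough in terms of $s$ and $d$. They do not determine the exponent at a given depth, because a constant factor in the depth is exactly what is at stake.

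We will use the following classical expansion.

**Proposition 2 (B-spline expansion; DeVore and Popov, 1988).** Let $\beta$ be the centered cardinal B-spline of degree $2\nu-1>s$. It is even, supported on $[-\nu,\nu]$, and polynomial between consecutive integers. There is $C_0=C_0(s,d,\nu)$ such that every $f\in\mathcal H^s$ has a uniformly convergent expansion
$$f(x)=\sum_{j\ge0}\sum_{k\in\mathbb Z^d}c_{j,k}\prod_{i=1}^d\beta(2^jx_i-k_i),\qquad |c_{j,k}|\le C_02^{-js}.$$

## 4 Main Results

We first refine the copying device of Nakahara et al. (2025) so that it needs no layers of its own. A related use of copies to save depth appears in Burkholz (2022).

Fix the weight bound $M$. We say that a layer *supplies* a function $y$ with *gain* $G$ if it contains a block of nodes with the following property: for every integer $|k|\le G$, the function $ky$ is a linear combination of the block with integer coefficients in $[-M,M]$. When several functions are supplied, their blocks must be disjoint. Regarding the bias as a node, the input layer supplies $1,x_1,\dots,x_d$ with gain $M$.

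**Lemma 1 (Propagation of gain).** Suppose a layer supplies $1,y_1,\dots,y_r$ with gain $G$. Let $z$ be an integer combination of these functions with coefficients bounded by $\mu$, where $1\le\mu\le G$. For any $\rho\in\mathbb N$, a block of at most $\rho+\log_2G$ nodes in the next layer supplies $\sigma(z)$ with gain $\rho MG/(2\mu)$.

*Proof.* Put $e=\lfloor\log_2(G/\mu)\rfloor$. The next layer can compute $\sigma(2^tz)=2^t\sigma(z)$ for $0\le t\le e$. Use one node for each $t<e$ and $\rho$ nodes for $t=e$. These represent every integer multiple up to $\rho M2^e\ge\rho MG/(2\mu)$. ∎

We now state the main result.

**Theorem 1 (The cost of ternary weights).** Let $f\in C^\infty([0,1]^d)$ be non-affine, let $L\ge3$, and let $\delta>0$. There are $c,C>0$, depending only on $f,L,\delta$, such that for all $1\le M\le n$,
$$\frac{c\,n^{-\delta}}{M\,(nM)^H}\le E_M(f;n,L)\le\frac{C\,n^{\delta}}{(nM)^H}.\tag{2}$$
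The upper bound is attained with $|\lambda|\le Cn^\delta(nM)^{-H}$. In particular, as $n\to\infty$,
$$E_1(f;n,L)=n^{-H+o(1)},\qquad E_{\mathbb R}(f;n,L)=n^{-2H+o(1)}.\tag{3}$$

The proof uses three more lemmas. Lemma 2 expands a sinusoid into compositions of simple piecewise affine maps. Lemma 3 realizes these compositions with small weights. Lemma 4 gives the arithmetic obstruction.

For $t\in[0,1]$ and $0\le k\le m$, let $\Lambda_{m,k}(t)=\sigma(1-|mt-k|)$. An *$m$-comb* is a function $T=\sum_{k\in S}\Lambda_{m,k}$, where all elements of $S$ have the same parity. For example, the identity is a $1$-comb. At most one summand is nonzero at any point, so $T$ maps $[0,1]$ into itself, and
$$\Phi\circ T=\sum_{k\in S}\Phi\circ\Lambda_{m,k}\quad\text{whenever }\Phi(0)=0.\tag{4}$$
Expanding each hat function into three ReLUs gives
$$T(t)=\sum_{i=-1}^{m-1}c_i\,\sigma(mt-i),\qquad c_i\in\mathbb Z,\quad|c_i|\le2.\tag{5}$$
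For even $P$, define $\Delta_Pu=\sum_{k\text{ odd}}u(k/P)\Lambda_{P,k}$.

**Lemma 2 (Expansion into combs).** Let $u(t)=\alpha\sin(\omega t+\varphi)$ satisfy $\|u\|\le1$. Let $P=m_1\cdots m_D$, where $m_D$ is even and $0<\omega/m_1\le\pi/2$. For every $b\in\mathbb N$, the function $\Delta_Pu$ is within $4^D2^{-b}$ of a linear combination of at most $(4b)^D$ functions $T_D\circ\cdots\circ T_1$. Here each $T_l$ is an $m_l$-comb, and the coefficients lie in $[-1,1]$.

*Proof.* Consider first a sum $\sum_ka_k\,\Phi\circ\Lambda_{m,k}$ with $|a_k|\le1$, $\|\Phi\|\le1$ and $\Phi(0)=0$. Truncate each $|a_k|$ to $b$ binary digits. At most two summands are nonzero at any point, so the error is at most $2\cdot2^{-b}$. Group the digits by position, by the sign of $a_k$, and by the parity of $k$. By (4), the result is a combination of at most $4b$ functions $\Phi\circ T$. Its coefficients have the form $\pm2^{-i}$, and their absolute values sum to at most $4$. Taking $\Phi$ to be the identity proves the case $D=1$.

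For $D\ge2$, put $m=m_1$, $\theta=\omega/m$ and $\psi(t)=\sin(\theta t)/\sin\theta$. Then $\|\psi\|=1$, and we have the trigonometric spline identity
$$u=\sum_{k=0}^mu(k/m)\,\psi\circ\Lambda_{m,k}.\tag{6}$$
To verify it, note that on each interval $[k/m,(k+1)/m]$ both sides solve $v''=-\omega^2v$ with the same endpoint values, and that $\theta<\pi$.

Put $P'=P/m$, which is even, and consider $I=[(j-1)/P,(j+1)/P]$ with $j$ odd. Each $\Lambda_{m,k}$ either vanishes on $I$ or maps it affinely onto some $[(j'-1)/P',(j'+1)/P']$ with $j'$ odd. In both cases,
$$(\Delta_{P'}\psi)\circ\Lambda_{m,k}=\psi\big(\Lambda_{m,k}(j/P)\big)\,\Lambda_{P,j}\quad\text{on }I.$$
Evaluating (6) at $j/P$ therefore gives
$$\Delta_Pu=\sum_{k=0}^mu(k/m)\,(\Delta_{P'}\psi)\circ\Lambda_{m,k}.$$
Apply the first paragraph with $\Phi=\Delta_{P'}\psi$, and then expand $\Delta_{P'}\psi$ by induction. The errors satisfy $\varepsilon_D\le2\cdot2^{-b}+4\varepsilon_{D-1}$ with $\varepsilon_0=0$, so $\varepsilon_D\le4^D2^{-b}$. ∎

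**Lemma 3 (Smooth functions of supplied values).** Fix $g\in C^\infty([0,1]^r)$, $D\ge1$ and $0<\gamma<1$. Let $N$ be a power of two that is sufficiently large in terms of $g,D,\gamma$, and let $M\le N$. Suppose a layer supplies $1,y_1,\dots,y_r$ with gain $G\ge N^\gamma$, where $y$ takes values in $[0,1]^r$. Put
$$K=\min\big\{GN^DM^{D-1},\ \min\{G,N\}^2N^{2D-2}\big\}.$$
For every real $|\tau|\le KN^{-\gamma}$, we can append $D$ hidden layers of width at most $N^{1+\gamma}$ and an output layer, with integer weights in $[-M,M]$, whose output $F$ satisfies $\|F-\tau g(y)\|\le N^\gamma$.

*Proof.* Replacing $G$ by $\min\{G,N^D\}$ does not change $K$, so assume $G\le N^D$. Note that $N^{2\gamma}\le K\le N^{2D}$. Implied constants depend only on $g,D,\gamma$.

*Step 1: reduction to sinusoids.* Let $Q$ be the largest power of two not exceeding $N^{\gamma/(r+3)}$. Extend $g$ to a smooth function of period $4$ in each variable. Its Fourier coefficients decay faster than any power, so
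$$g(y)=\sum_{k\in\mathbb Z^r,\ \|k\|_1\le Q/2}c_k\,u_k(t_k)+O(N^{-2D}),\qquad\sum_k|c_k|=O(1).$$
Here $t_k=\frac12+k\cdot y/Q\in[0,1]$ and $u_k(t)=\sin(\omega t+\varphi_k)$, with $\omega=\pi Q/2$.

Let $I_P$ denote piecewise linear interpolation with mesh $1/P$. For $u=u_k$ we have $\|u-I_Pu\|\le\omega^2/(8P^2)$ and $I_Pu-I_{P/2}u=(1-\cos(\omega/P))\Delta_Pu$. Summing over powers of two gives
$$u=I_Qu+\sum_{2Q\le P\le\sqrt K}\big(1-\cos(\omega/P)\big)\Delta_Pu+O(Q^2/K).\tag{7}$$

*Step 2: expansion into chains.* For each power of two $P$ with $Q\le P\le\sqrt K$, define
$$m_l=\min\Big\{N,\frac{P}{Qm_{l+1}\cdots m_D}\Big\}\quad(l=D,\dots,2),\qquad m_1=\frac{P}{m_2\cdots m_D}.$$
These are powers of two, $Q$ divides $m_1$, and $m_D$ is even when $P\ge2Q$. Call $T_D\circ\cdots\circ T_1(t_k)$, with each $T_l$ an $m_l$-comb, a *chain of level $P$*.

The function $(I_Qu_k)(t_k)$ is a combination of $Q+1$ chains of level $Q$. Expand the other terms of (7) by Lemma 2 with $b=2D\log_2N$. Since $|\tau|\le KN^{-\gamma}$, we find that $\tau g(y)$ is within $O(1)$ of a combination of
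$$O\big(Q^{r+1}(\log N)^{D+1}\big)=o(N^\gamma/\log N)\tag{8}$$
chains. A chain of level $P$ has coefficient $O(|\tau|Q^2/P^2)$, which is at most $K/P^2$ in absolute value for large $N$. Round each coefficient toward zero to an integer. Chains take values in $[0,1]$, so the total error is at most $N^\gamma$.

*Step 3: realization of a chain.* Put
$$G_l=\frac{G(NM)^{l-1}}{(m_1\cdots m_{l-1})^2}\qquad(1\le l\le D+1).$$
We claim that $m_l\le\min\{N,G_l\}$ for $l\le D$. There are three cases.

- If $l=1$, then $m_1=\max\{Q,P/N^{D-1}\}\le\min\{G,N\}$, by $Q\le N^\gamma$ and the second term in $K$.
- If $l\ge2$ and $m_l<N$, then $m_1\cdots m_{l-1}=Q$. Hence $G_l\ge GN/Q^2\ge N$.
- If $l\ge2$ and $m_l=N$, then $m_1\cdots m_{l-1}=P/N^{D-l+1}$. The first term in $K$ gives $G_l\ge N(N/M)^{D-l}\ge N$.

Let $t$ be the argument of $T_l$. In the $l$-th new layer, apply Lemma 1 to the constant $1$ and to the functions $m_lt-i$ in (5), with $\mu=m_l$ and $\rho=4N/m_l$. For $l=1$, these functions have integer coefficients bounded by $m_1$, because $Q$ is even and divides $m_1$. Starting from gain $G_l$, each resulting ReLU is supplied with gain $2G_{l+1}$. By (5), the layer supplies $1$ and $T_l(t)$ with gain $G_{l+1}$. It uses at most
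$$(m_l+2)(4N/m_l+\log_2G_l)=O(N\log N)$$
nodes.

The last hidden layer supplies the chain with gain $G_{D+1}\ge K/P^2$, which suffices for its rounded coefficient. Place all chains side by side. By (8), the total width is at most $N^{1+\gamma}$. ∎

The next lemma starts from the observation that small integer-valued differences must vanish, which is familiar from the study of lattice points on curves (see Bombieri and Pila, 1989). We apply it to many denominators simultaneously.

**Lemma 4 (Arithmetic obstruction).** Let $g\in C^\infty([0,1])$ be non-affine and let $0<\delta<1$. Let $X$ be sufficiently large in terms of $g$ and $\delta$. If $|\lambda|\ge1/X$ and $q\Phi(k/q)\in\mathbb Z$ for all integers $q\ge1$ and $0\le k\le q$, then $\|g-\lambda\Phi\|>X^{-1-\delta}$.

*Proof.* Put $\varepsilon=X^{-1-\delta}$ and suppose $\|g-\lambda\Phi\|\le\varepsilon$. Let $Q=X^{\delta/2}$ and $r=1+\lceil4/\delta\rceil$, so that $Q^{r-1}\ge X^2$. Implied constants depend only on $g$ and $\delta$.

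Fix an integer $q\in[Q,2Q]$. The $r$-th differences of the integer sequence $q\Phi(k/q)$ have size
$$O\big(Xq^{1-r}+Xq\varepsilon\big)=O(X^{-\delta/2}),$$
so they vanish. By Newton's formula, $q\Phi(k/q)=p_q(k)$ for a polynomial $p_q$ of degree less than $r$ with coefficients in $\mathbb Z/r!$. Put $P_q(t)=p_q(qt)/q$. For $j\ge1$,
$$\text{the coefficient of }t^j\text{ in }P_q\text{ lies in }q^{j-1}\mathbb Z/r!.\tag{9}$$

The polynomial $\lambda P_q$ is within $\varepsilon$ of $g$ at every point $k/q$. Lagrange interpolation on each set of $r$ consecutive points gives
$$\|g-\lambda P_q\|=O(\varepsilon+q^{-r})=O(\varepsilon).$$
Hence $\|P_q\|=O(X)$ and $\|P_q-P_{q'}\|=O(X^{-\delta})$ for all integers $q,q'\in[Q,2Q]$. Since the degree is bounded, the same estimates hold for the coefficients.

By (9), the coefficient of $t^j$ is therefore independent of $q$ for each $j\ge1$. For $j\ge2$, its product with $r!$ is an integer of size $O(X)$ that is divisible by every $q\in[Q,2Q]$. For large $X$, this interval contains $r-1$ primes, whose product is at least $X^2$. So the coefficient is zero.

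Thus $P_q$ is affine, and $g$ is within $O(\varepsilon)$ of an affine function. This is impossible for large $X$. ∎

*Proof of Theorem 1.* For the upper bound, we may assume that $n$ is large. Take a small $\gamma>0$, and let $N$ be the largest power of two with $N^{1+\gamma}\le n$. Put $M'=\min\{M,N\}$.

- If $M\ge N^\gamma$, apply Lemma 3 to the input layer with weight bound $M'$, gain $G=M'$ and $D=H$. Since $H\ge2$, we get $K=(NM')^H$.
- If $M<N^\gamma$, use ternary weights. Let the first hidden layer hold $N$ copies each of $1,x_1,\dots,x_d$. Lemma 3 with $G=N$ and $D=H-1$ gives $K=N^H$.

In both cases $K\ge(NM')^HN^{-\gamma H}$. Take $g=f$, $\tau=KN^{-\gamma}$ and $\lambda=1/\tau$. The error and $|\lambda|$ are then at most $N^{2\gamma}/K$. Since $N\ge n^{1-\gamma}/2$ and $M'\ge MN/n$, a sufficiently small $\gamma$ gives the upper bound in (2).

For the lower bound, choose a segment with rational endpoints on which $f$ is not affine. One exists by continuity. Write it as $x(t)=(u+tv)/q_0$, with $u,v\in\mathbb Z^d$ and $t\in[0,1]$. For $F\in\mathcal N_M(n,L)$, the function $\Phi(t)=q_0F(x(t))$ satisfies the integrality condition of Lemma 4, by (1).

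We may assume $\|f-\lambda F\|\le\|f\|/2$. Then (1) gives $|\lambda/q_0|\ge1/X$, where $X=C'M^Ln^H$ and $C'$ is a sufficiently large constant. Lemma 4 yields $\|f-\lambda F\|\ge X^{-1-\delta'}$ for any fixed $\delta'\in(0,1)$. Since $M\le n$, taking $\delta'\le\delta/(2L)$ proves the lower bound.

Finally, (3) follows from (2) with $M=1$ and $M=n$, together with Proposition 1. ∎

**Remark 1.** The three errors
$$E_{\mathbb R}(f;n,L),\qquad E_1(f;n^2,L),\qquad E_1(f;n,2L-1)$$
are all $n^{-2H+o(1)}$. More generally, ternary NNs of width $n^\alpha$ with $H'\ge2$ hidden layers reach this exponent if and only if $\alpha H'\ge2H$. The rule of Nakahara et al. (2025) is thus exact for each non-affine smooth target.

**Remark 2.** The lower bound uses only (1), so it remains valid if any of the ReLUs are replaced by identity functions. It also covers fixed-point weights $k/R$ with $|k|\le M$, because $R^LF$ then satisfies (1) with $MR$ in place of $M$. Hence no fixed-point format with $o(\log n)$ bits has a better exponent than ternary weights. In contrast, integer weights with $\log_2n+O(1)$ bits attain the exponent of real weights.

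We turn to quantized activations. In an *$a$-bit run* of a NN, the vector $h$ entering each affine map, including the first, may be replaced by any $\tilde h$ with
$$\|\tilde h-h\|_\infty\le2^{-a}\|h\|_\infty.$$
Absmax quantization, as used in BitNet b1.58, satisfies this condition when it uses $a+1$ bits. Define $E_1^{(a)}(f;n,L)$ like $E_1(f;n,L)$, but take the worst error over all inputs and all $a$-bit runs.

**Theorem 2 (Ternary weights with quantized activations).** Let $f,L,\delta$ be as in Theorem 1. There are $c,C>0$ such that for all $n,a\ge1$, with $Z=\min\{n^H,2^a\}$,
$$cZ^{-1-\delta}\le E_1^{(a)}(f;n,L)\le CZ^{-1+\delta}.$$

*Proof.* Use the ternary NN of Theorem 1 with width $w=\lfloor Z^{1/H}\rfloor\le n$. Its error and its scale $|\lambda|$ are $O(Z^{-1+\delta})$. The exact values in layer $l$ are bounded by $B_l$, where $B_0=1$ and $B_l=(d+1)(w+1)^{l-1}$ for $l\ge1$. If a run deviates from these values by $e_l$, then $e_0=0$ and
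$$\frac{e_{l+1}}{B_{l+1}}\le\frac{e_l+2^{-a}(B_l+e_l)}{B_l}.$$
Thus $e_L\le((1+2^{-a})^L-1)B_L=O(2^{-a}Z)=O(1)$. Multiplying by $|\lambda|$ proves the upper bound.

Exact evaluation is an $a$-bit run, so the lower bound of Theorem 1 applies. Moreover, exact evaluation at $(1-2^{-a})x$ is an $a$-bit run at $x$. Hence
$$2E_1^{(a)}(f;n,L)\ge\sup_x\big|f(x)-f((1-2^{-a})x)\big|.$$
Since $f$ is not constant, $x\cdot\nabla f(x)$ does not vanish identically. This gives $E_1^{(a)}\ge c2^{-a}$ for large $a$, and hence for all $a$ by monotonicity. The two lower bounds together prove the claim. ∎

For functions of finite smoothness, the number of weights imposes a second limit. The following theorem, proved in the Appendix, shows that these two limits determine the optimal rate.

**Theorem 3 (The optimal rate on Hölder balls).** There is an absolute constant $L_0$ with the following property. For all $s>0$, $d\ge1$ and $\delta>0$, there are $c,C,n_*>0$ such that for all $n\ge n_*$ and $L\ge L_0$,
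$$c\Big((n^2L)^{-s/d}+n^{-(L-1)}\Big)\le\sup_{f\in\mathcal H^s}E_1(f;n,L)\le C\Big((n^2L)^{-s/d}+n^{-(L-1)+\delta}\Big).$$

**Remark 3.** For fixed $L\ge L_0$, ternary NNs attain the rate $n^{-2s/d}$ if $L-1>2s/d$, and they miss it by a power of $n$ if $L-1<2s/d$. This locates the required depth because $L_0$ depends on neither $s$ nor $d$.

## 5 Conclusion and Future Work

Ternary weights halve the exponent of uniform approximation for every non-affine smooth function. Squaring the width or doubling the number of hidden layers restores it, and no smaller increase of the exponent $\alpha H'$ in Remark 1 does. The optimal ternary NNs tolerate rounded activations. On Hölder balls, they use their weights optimally up to a constant factor once the number of hidden layers exceeds both $2s/d$ and an absolute constant.

Several questions remain. Our results are asymptotic, and the constants may grow quickly with the dimension. When $M$ is an intermediate power of $n$, the bounds in (2) differ by a factor of about $M$. The arithmetic lower bound uses values at rational points, so it does not determine the exponent in $L^p$ for finite $p$, and it does not cover real biases or real scales inside the NN. Finally, the lower bound in Theorem 2 concerns worst-case rounding. A NN designed to exploit one particular rounding rule might do better.

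## Appendix A. Proof of Theorem 3

We may assume $\delta<1$. Implied constants may depend on $s,d,\delta$ unless they are called absolute. Signed values are carried through layers as their positive and negative parts.

We first split $f\in\mathcal H^s$ into a small number of terms, assigning fewer bits to finer scales as in Siegel (2023). Fix $\nu$ as in Proposition 2 and put $p=2\nu+2$. At level $j$, group the indices $k$ by their residues modulo $p$. Each group has the form
$$\{k:k_i+\kappa_i\equiv p/2\pmod p\text{ for all }i\},\qquad\kappa\in\{0,\dots,p-1\}^d.$$
Put
$$u_i=2^jx_i+\kappa_i,\qquad q_i=\lfloor u_i/p\rfloor\in\{0,\dots,2^j\},\qquad z_i=\operatorname{dist}(u_i,p\mathbb Z).$$
The group contributes $c(q)\prod_i\beta(p/2-z_i)$, where $|c(q)|\le C_02^{-js}$. This contribution vanishes unless all $z_i\ge1$.

Define $y_{i,l}=\sigma(z_i-l)-\sigma(z_i-l-1)\in[0,1]$ for $0\le l<p/2$. Then
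$$\beta(p/2-z_i)=\sum_l\pi_l(y_{i,l}),\qquad\pi_l(t)=\beta(p/2-l-t)-\beta(p/2-l),$$
and each $\pi_l$ is a polynomial on $[0,1]$.

Keep the levels $j\le J$. Truncate $c(q)/(C_02^{-js})$ to $b_j=\lceil s+1\rceil(J-j+1)$ binary digits, treating the two signs separately. The total error is $O(2^{-Js})$. What remains is a sum of $O(b_j)$ *terms* at level $j$, and $O(J^2)$ terms in all. Each has the form
$$\alpha\,g(y),\qquad|\alpha|\le C_02^{-js},\qquad g(y)=y_0\prod_i\sum_l\pi_l(y_{i,l}).\tag{10}$$
Each term has a table of bits $\chi(q)$, and $y_0$ may be any $[0,1]$-valued function that equals $\chi(q)$ when all $z_i\ge1$. The polynomial $g$ is the same for every term.

**Lemma 5 (Computing the arguments of a term).** There are an absolute constant $A_0\in\mathbb N$ and a constant $C_1=C_1(s,d)$ with the following property. Let $w\ge2$ and $S\ge1$ be integers with $w^2S\ge2^{jd}$. For any term of level $j$, a valid vector $y$ is the last hidden layer of a ternary NN of width at most $C_1w$ with at most
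$$S+A_0\big(1+jd/\log_2w\big)^2$$
hidden layers.

*Proof.* Put $R=(2^j+1)^d$ and $m=\lceil p2^d\sqrt w\rceil$, so that $m^4S\ge R$. Put $\ell=\lceil\log R/\log m\rceil+2$. This is at most an absolute multiple of $1+jd/\log_2w$. We first allow large integer weights.

On $[0,pm^{e+1}]$, the map $u\mapsto\operatorname{dist}(u,pm^e\mathbb Z)$ has slopes $\pm1$ and at most $2m$ interior breakpoints, all integers. Composing these maps for $e=\ell-1,\dots,0$ computes $z_i$ on the whole cube, and hence the $y_{i,l}$.

Next let $v\in\{1,p\}$, and let $u\in[0,vm^\ell)$ have remainder at most $v-1$ modulo $v$. For $e=\ell-1,\dots,0$, compute
$$\xi_e=\sum_{k=1}^{m-1}\big[\sigma(u-kvm^e+1)-\sigma(u-kvm^e)\big],\qquad u\leftarrow u-vm^e\xi_e.$$
The $\xi_e$ are the base-$m$ digits of the original $\lfloor u/v\rfloor$. With $v=p$, this yields $q$ when all $z_i\ge1$. With $v=1$, it then splits the address $\sum_iq_i(2^j+1)^{i-1}<R$ as $I_1+m^2I_2+m^4I_3$, where $I_1,I_2<m^2$ and $I_3<S$.

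So far the NN has width $O(m)$, depth $O(\ell)$ and weights bounded by $m^{O(\ell)}$, where the last two constants are absolute. We make it ternary by Horner's rule. Write each weight matrix, including the bias, as $\sum_tm^tW_t$ with integer entries in $(-m,m)$. Each step $\zeta\leftarrow m\zeta+W_th$ takes one ternary layer if we keep $m$ copies of every value and of the constant $1$. The resulting width is $O(m^2)=O(w)$, and the depth is at most an absolute multiple of $\ell^2$.

It remains to read the table. Using $m^2$ constant nodes, two layers compute the indicators $e_i=\sigma(1-|I_1-i|)$ and $e'_k=\sigma(1-|I_2-k|)$ for $0\le i,k<m^2$. For $t=0,\dots,S-1$ in turn, one layer computes
$$\sigma\Big(e_i+\sum_k\chi(i,k,t)\,e'_k-1-|I_3-t|\Big)\qquad(0\le i<m^2).$$
These layers are ternary if they also carry the indicators, the values $\sigma(\pm(I_3-t))$, the $y_{i,l}$, and a running sum. The sum over $i$ and $t$ equals $\chi(I_1,I_2,I_3)$. Clipping it to $[0,1]$ gives $y_0$. ∎

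*Proof of the upper bound in Theorem 3.* Let $J$ be the largest integer with $2^{Jd}\le\theta n^2L$, where $\theta=\theta(s,d)\in(0,1)$ is small. Then $2^{-Js}=O((n^2L)^{-s/d})$, so it suffices to approximate the sum of the terms (10) with a common output scale. We distinguish three ranges of depth.

**Case 1: $L>n$.** Here $J=O(\log L)$. We process the terms one after another, carrying $x$ and a running sum. For each term, apply Lemma 5 with $w=\lfloor n/(2C_1)\rfloor$ and $S=\lceil2^{jd}/w^2\rceil$.

Multiplication on a bounded square can be approximated within $\varepsilon$ by a real NN of bounded width, bounded weights and depth $O(\log(1/\varepsilon))$ (Yarotsky, 2017; Elbrächter et al., 2021). Hence $\alpha g$ can be approximated within $O(L^{-3s/d-1})$ by such a NN of depth $D=O(\log L)$. This remains true after rounding the weights to $2^{-b}\mathbb Z$ for a suitable $b=O(\log L)$. We use the same $D$ and $b$ for all terms.

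Multiply each weight matrix by $2^b$ and the bias of layer $l$ by $2^{bl}$. This gives an integer NN whose output is multiplied by $2^{bD}$. Horner's rule in base two makes it ternary, with bounded width and depth $O(\log^3L)$.

The whole NN has width at most $n$. Its depth is
$$\sum_{j\le J}O(b_j)\big(2^{jd}/w^2+\log^3L\big)=O(\theta L+\log^5L),$$
which is at most $L$ for small $\theta$ and large $n_*$. With $\lambda=2^{-bD}$, the added error is $O(J^2L^{-3s/d-1})=O((n^2L)^{-s/d})$.

**Case 2: $L_1\le L\le n$, where $L_1=L_1(s,d)$ is large.** Now $J=O(\log n)$, and we process the terms in parallel. Apply Lemma 5 with $S=\lfloor L/2\rfloor$ and $w_j=\lceil\max\{n,2^{jd}/S\}^{1/2}\rceil$. Since $2^{jd}\le n^3$, this takes at most $S+49A_0$ hidden layers. The total width is
$$O\Big(\sum_jb_jw_j\Big)=O(\sqrt\theta\,n+J^2\sqrt n),$$
which is at most $n$ for small $\theta$ and large $n_*$.

Let $N$ be the largest power of two not exceeding $\sqrt n$. One layer of copies supplies $1$ and each $y$ with gain $N$. Apply Lemma 3 to each term with $M=1$, $\gamma=1/2$, $D=\lceil6s/d\rceil+1$ and $\tau=\alpha N^D$. These layers have total width $O(J^2n^{3/4})$. With $\lambda=N^{-D}$, the added error is
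$$O(J^2N^{1/2-D})=O(n^{-3s/d})=O((n^2L)^{-s/d}).$$
The depth is at most $L$ if $L_1$ is large enough.

**Case 3: $L_0\le L<L_1$.** Put $A=1+9A_0$ and $L_0=2A+1$, so that $H\ge2A$. By decreasing $\theta$, we may assume that $2^{Jd}$ is at most a small multiple of $n^2$. Apply Lemma 5 with $S=1$ and $w_j=\lceil2^{jd/2}\rceil+1$. Pad each NN to exactly $A$ hidden layers, and add a constant node to every layer. The widths are $W_j=O(2^{jd/2})$, and their sum over all terms is at most $n/2$.

Take a small $\gamma>0$, and let $N$ be the largest power of two with $N^{1+2\gamma}\le n$. If $W_j\le N$, rebuild the first $A-1$ layers by Lemma 1 with $\mu=1$ and $\rho=2\lceil N/W_j\rceil$. Each rebuilt layer has width $O(N\log N)$ and multiplies the gain by at least $N/W_j$. If $W_j>N$, keep these layers as they are, with gain $1$. In both cases, rebuild layer $A$, which has $O(1)$ nodes, with $\rho=2N$. It supplies $1$ and $y$ with gain
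$$G_j=N\max\{1,N/W_j\}^{A-1}\ge\max\{N,\ cN^A2^{-jdA/2}\}.$$

Apply Lemma 3 with $M=1$ and $D=H-A$. Since $2D\ge H$,
$$K=\min\{G_jN^D,N^{2D}\}\ge cN^H2^{-jdA/2}.$$
Choose the common scale
$$\lambda^{-1}=c'N^{H-\gamma}\min\{1,n^{2s/d-A}\},$$
with $c'>0$ small. Since $2^{jd}\le n^2$, every term satisfies $|\alpha|/\lambda\le KN^{-\gamma}$, so Lemma 3 applies with $\tau=\alpha/\lambda$.

The total width is at most $n/2+O(J^2N^{1+\gamma})\le n$. For sufficiently small $\gamma$, the added error is
$$O(J^2N^\gamma\lambda)=O\big(n^{-H+\delta}\max\{1,n^{A-2s/d}\}\big)=O\big(n^{-H+\delta}+n^{-2s/d}\big),$$
where we used $H-A\ge1>\delta$. Since $L$ is bounded in this case, the upper bound follows. ∎

*Proof of the lower bound in Theorem 3.* There are $3^{O(n^2L)}$ ternary NNs. As $\lambda$ varies, each yields at most three sets $\{x:\lambda F(x)>0\}$. Hence, on a regular grid of $R=\Theta(n^2L)$ points with a sufficiently large constant, some subset is not cut out by any of these sets. Using disjoint smooth bumps, choose $f\in\mathcal H^s$ equal to $cR^{-s/d}$ on that subset and to $-cR^{-s/d}$ on the rest of the grid. Then $E_1(f;n,L)\ge cR^{-s/d}$.

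For the second term, we use a precision argument in the spirit of Ou et al. (2024). Put $B=(d+1)(n+1)^H$ and $f(x)=x_1/2+1/(8B)\in\mathcal H^s$. Suppose $\|f-\lambda F\|<1/(8B)$. Then $0<|\lambda F(0)|<1/(4B)$, and since $F(0)$ is an integer, $|\lambda|<1/(4B)$. By (1), $\|\lambda F\|<1/4$, which contradicts $\|f\|>1/2$. So $E_1(f;n,L)\ge1/(8B)$.

For bounded $L$, this is at least $cn^{-H}$. For $L$ sufficiently large in terms of $s$ and $d$, we have $n^{-H}\le(n^2L)^{-s/d}$ for all $n\ge2$, so the first bound already suffices. ∎
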